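\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Pivotal Sampling for Polynomial Regression\\ under Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that pivotal sampling solves agnostic active polynomial regression with the optimal order of samples, in any fixed number of variables $q$ and under \emph{every} data distribution. For a $d$ dimensional polynomial space, $4d/\epsilon+O_q(d)$ labels suffice. Shimizu, Cheng, Musco and Weare proved an $O(d/\epsilon)$ bound for the uniform distribution on an interval and asked how far it extends. Our proof rests on a partition theorem: any distribution on $\R^q$ can be split into $O_q(d/\alpha^q)$ cells so that \emph{every} choice of one point per cell preserves the norm of every polynomial in the space to within $1\pm\alpha$. No regularity is assumed, the number of cells is optimal in $d$ and $\alpha$, and the upper bound holds in each $L_r$ norm with $1\le r<\infty$. Our sampling probabilities exceed the leverage score probabilities, and we prove that some such change is necessary. Already in two variables, pivotal sampling with exact leverage score marginals can require $\Omega(d\log d/(\log\log d)^2)$ labels on every fixed tree.
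\end{abstract}

\section{Introduction}

Active linear regression asks us to fit a known matrix $\bv A\in\R^{n\times d}$ to a target $\bv b\in\R^n$ whose entries are expensive to observe. In the agnostic setting $\bv b$ is arbitrary. Writing $\bv x^*=\argmin_{\bv x}\|\bv{Ax}-\bv b\|_2$, we want to read few entries of $\bv b$ and return $\tilde{\bv x}$ with
\begin{align}\label{eq:goal}
\|\bv A\tilde{\bv x}-\bv b\|_2^2\le(1+\epsilon)\|\bv{Ax}^*-\bv b\|_2^2.
\end{align}
A leading application is surrogate modeling for parametric PDEs. There each label costs a numerical solve, and the model is typically a polynomial of high degree $p$ in a few parameters.

We call $\bv A$ a \emph{polynomial matrix in $q$ variables} if its column span is
\[
\{(\omega_i f(\bv t_i))_{i\le n}:\ f \text{ a real polynomial of total degree at most } p\}
\]
for some $p$, some points $\bv t_i\in\R^q$ (repetitions allowed), and some nonzero weights $\omega_i$. Regression with such matrices is polynomial regression under an arbitrary finitely supported distribution. We always discard dependent columns, so $d$ is the rank of $\bv A$.

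\subsection{Leverage Score and Pivotal Sampling}

The leverage score of the row $\bv a_i$ is $\tau_i=\bv a_i^T(\bv A^T\bv A)^{-1}\bv a_i$. Independent sampling proportional to these scores achieves \eqref{eq:goal} with $O(d\log d+d/\epsilon)$ labels \cite{CM17}. The logarithm is a coupon collector effect: independent samples leave holes. Grids leave no holes, but they are available only for special distributions, and an adversary can place the noise on the grid.

Shimizu, Cheng, Musco and Weare \cite{SCMW24} combined the two approaches using \emph{pivotal sampling} \cite{DT98}. This is a random tournament on a fixed binary tree. It respects prescribed marginal probabilities and spreads the sample evenly over the subtrees. With leverage score marginals, they proved that every tree matches the bound for independent sampling, and they observed substantial gains from spatial trees in two and three variables. They removed the logarithm in one case, univariate polynomials under the uniform distribution on an interval. They posed the extension to other spatially structured classes as an open direction, and expected that no improvement is possible for general matrices.

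\subsection{Our Contributions}

The univariate proof in \cite{SCMW24} cuts the interval into $O(d)$ pieces and shows that any choice of one point per piece is a subspace embedding. Such a partition has the stability of a grid and still leaves room for randomness. The proof uses explicit estimates for Legendre polynomials, which have no counterpart for a general distribution. So we ask:
\begin{quote}
\emph{Does every low-dimensional distribution, however irregular, have a partition of this kind? If so, can we find it and use it for optimal active learning?}
\end{quote}
Both answers are yes. We use only one property of polynomial matrices, that they have \emph{growth dimension} at most $q$ (Definition \ref{def:growth} and Lemma \ref{lem:growth}). Below, $C$ and $c$ denote positive absolute constants, and $\lambda(Y)=\sum_{i\in Y}\lambda_i$.

\begin{theorem}\label{thm:partition}
Let $\bv A\in\R^{n\times d}$ be a polynomial matrix in $q$ variables, or any matrix of growth dimension at most $q$. Let $1\le r<\infty$ and $0<\alpha<1$. There are weights $\lambda_1,\dots,\lambda_n>0$ and a partition of the rows into cells $C_1,\dots,C_N$, with $N\le(c_q/\alpha)^q\,d$, such that for \emph{every} choice of $i_1\in C_1,\dots,i_N\in C_N$ and every $\bv x\in\R^d$,
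\begin{align}\label{eq:partition}
(1-\alpha)\|\bv{Ax}\|_r\le\Big(\sum_{j=1}^N\frac{\lambda(C_j)}{\lambda_{i_j}}\,|\bv a_{i_j}^T\bv x|^r\Big)^{1/r}\le(1+\alpha)\|\bv{Ax}\|_r .
\end{align}
One can take $c_q=Cq^2$ for $r\ge2$ and $c_q=Cq^22^q$ for $r<2$.
\end{theorem}

The bound on $N/d$ does not depend on the points, the weights or the degree, and it is uniform in $r$. The coefficient $\lambda(C_j)/\lambda_{i_j}$ is exactly the importance weight for drawing one row from each cell with probability proportional to $\lambda_i$. The theorem carries over to continuous distributions.

\begin{corollary}\label{cor:measure}
Let $\mu$ be any Borel probability measure on $\R^q$ with finite moments of order $rp$. Let $d$ be the dimension in $L_r(\mu)$ of the polynomials of degree at most $p$. Up to a null set, $\R^q$ splits into $N\le(2c_q/\alpha)^qd$ Borel cells $C_j$, each with a positive probability density $\rho_j$ with respect to $\mu|_{C_j}$, such that for all $\bv t_j\in C_j$ and all such polynomials $f$,
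\[
(1-\alpha)\|f\|_{L_r(\mu)}\le\Big(\sum_{j=1}^N\frac{|f(\bv t_j)|^r}{\rho_j(\bv t_j)}\Big)^{1/r}\le(1+\alpha)\|f\|_{L_r(\mu)} .
\]
\end{corollary}

For $r=2$ this gives $(Cq^2/\alpha)^qd$ cells, and Proposition \ref{prop:tight} shows that $(cq/\alpha)^qd$ cells can be necessary. Our main application extends the univariate theorem of \cite{SCMW24} to all fixed dimensions and all distributions.

\begin{theorem}\label{thm:pivotal}
Let $\bv A$ be as in Theorem \ref{thm:partition} and let $0<\epsilon<1$. From $\bv A$, $q$ and $\epsilon$ one can compute in polynomial time\footnote{For rational input, counting arithmetic operations, square roots and symmetric eigendecompositions at unit cost.} a binary tree and marginals $\tilde p_i\ge\min(1,3\tau_i/\epsilon)$ with
\[
k=\sum_{i=1}^n\tilde p_i\le\frac{4d}{\epsilon}+(Cq^2)^q\,d,
\]
for which pivotal sampling has the following properties. Let $\bv S$ be the resulting sampling and rescaling matrix, and let $\tilde{\bv x}=\argmin_{\bv x}\|\bv{SAx}-\bv{Sb}\|_2$.
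\begin{enumerate}
\item For every outcome and every $\bv x$, \ $0.9\|\bv{Ax}\|_2\le\|\bv{SAx}\|_2\le1.1\|\bv{Ax}\|_2$.
\item For every $\bv b$, \ $\E\|\bv A\tilde{\bv x}-\bv b\|_2^2\le(1+\epsilon)\|\bv{Ax}^*-\bv b\|_2^2$.
\end{enumerate}
\end{theorem}

For fixed $q$ this is $O(d/\epsilon)$ labels, which is the optimal order \cite{CP19}. The coefficient of $d/\epsilon$ does not depend on $q$. By Markov's inequality, replacing $\epsilon$ with $\epsilon/100$ gives \eqref{eq:goal} with probability $99/100$. For other losses we obtain a constant factor guarantee.

\begin{corollary}\label{cor:lr}
For $\bv A$ as in Theorem \ref{thm:partition} and $1\le r<\infty$, one independent label from each of $O_q(d)$ cells suffices to find $\tilde{\bv x}$ with $(\E\|\bv A\tilde{\bv x}-\bv b\|_r^r)^{1/r}\le4\min_{\bv x}\|\bv{Ax}-\bv b\|_r$. The implied constant does not depend on $r$.
\end{corollary}

Theorem \ref{thm:pivotal} changes both the tree and the marginals used in \cite{SCMW24}. Changing only the tree cannot work.

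\begin{theorem}\label{thm:lower}
For infinitely many $d$ and every $\Lambda\ge1$, there is a polynomial matrix $\bv A$ in two variables, of rank $d$, with the following property. Let $k\le c\,d\log d/(\log\log d)^2$, and run pivotal sampling with marginals $k\tau_i/d$ (all at most $1$) on any fixed tree. For every estimator $\tilde{\bv x}$ that sees only the sampled labels, there is a target $\bv b$ for which, with probability at least $1/3$,
\[
\|\bv A\tilde{\bv x}-\bv b\|_2^2>\Lambda\|\bv{Ax}^*-\bv b\|_2^2 .
\]
\end{theorem}

Thus, up to a $(\log\log d)^2$ factor, the general $d\log d$ bound of \cite{SCMW24} cannot be improved by any choice of tree. The obstruction occurs even for problems in the plane, where Theorem \ref{thm:pivotal} removes it by adjusting the marginals.

\subsection{Related Work}

The label count $O(d/\epsilon)$ is known for every matrix through the sequential sampler of Chen and Price \cite{CP19}, which is based on the barrier method \cite{BSS12}. See also \cite{CD21,CD23}. Linear-size point sets that discretize $L_r$ norms are also known for general spaces when $r\le2$ \cite{BSS12,Lin26}, and \cite{DKT26} surveys the area. These methods choose their points jointly. What is new in Theorem \ref{thm:partition} is the product structure: once the cells are fixed, the points can be chosen independently, adversarially, or by any other rule.

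Inequalities like \eqref{eq:partition} are called Marcinkiewicz--Zygmund inequalities. Versions that allow an arbitrary point in each cell are known for doubling weights in one variable \cite{MT00}, spheres and manifolds \cite{FM10,FHJU23}, $C^2$ domains \cite{DP19}, and convex bodies in the uniform norm \cite{DP22}. They were applied to univariate regression in \cite{KKP17,SCMW24}. Those proofs use Bernstein-type inequalities tailored to the geometry. Our cells need not be connected, and our proof uses no derivative estimates. A qualitative relative is polynomial partitioning \cite{GK15}, which controls the cells met by the zero set of a polynomial but does not control its values.

We borrow several ideas. The weights $\lambda_i$ are Lewis weights \cite{Lew78} of an auxiliary matrix. The rescaling step is a variant of radial isotropic position \cite{Bar98,For02} in which the weights change with the scaling. Maximum-volume (Fekete) points of a higher degree space are used to bound polynomials in \cite{BBCL12}, and ratios of Christoffel functions at two degrees are used in \cite{BV19}. The slow rank growth of powers of Vandermonde matrices was applied to $\ell_r$ regression in \cite{MMMWZ22}. Lemma \ref{lem:growth} is a known Macaulay-type bound on Hilbert functions (compare \cite{NW15}). The lower bound uses the Frankl--R\"odl theorem \cite{FR87} and the line arrangements of Chung and Yao \cite{CY77}.

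\subsection{Notation and Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and assume that $\bv A$ has no zero rows. Its column span is $V$. For a subspace $W\subseteq\R^n$, $W^m$ is the span of all entrywise products of $m$ vectors from $W$, and $W|_Y$ is the restriction of $W$ to the coordinates in $Y$. A \emph{basis matrix} for $W$ is a matrix whose columns form a basis of $W$. For unit vectors, $\angle(\bv u,\bv u')=\arccos|\ip{\bv u}{\bv u'}|$, which satisfies the triangle inequality. Logarithms are natural.

\medskip\noindent\textbf{Pivotal sampling.} The input is a binary tree with leaves $[n]$ and marginals $\tilde p_i\in(0,1]$ with integer sum $k$. Each node $v$ holds an index and a mass $\phi_v\in(0,1]$. Leaf $i$ holds index $i$ and mass $\tilde p_i$. A node $P$ with children $v,v'$ is of one of two kinds.
\begin{itemize}
\item If $\phi_v+\phi_{v'}\le1$, then $P$ is \emph{merging} and $\phi_P=\phi_v+\phi_{v'}$. It inherits the index of $v$ with probability $\phi_v/\phi_P$, and otherwise that of $v'$.
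\item If $\phi_v+\phi_{v'}>1$, then $P$ is \emph{selecting} and $\phi_P=\phi_v+\phi_{v'}-1$. The index of $v$ joins the sample with probability $(\phi_v-\phi_P)/(1-\phi_P)$, and otherwise that of $v'$ does. The other index is promoted to $P$. If $\phi_P=1$, a fair coin is used.
\end{itemize}
The root has mass $1$ and its index joins the sample. Let $\xi_i$ indicate that $i$ is sampled. Then $\E\xi_i=\tilde p_i$, and a subtree whose marginals sum to an integer $l$ receives exactly $l$ samples. The $\xi_i$ are negatively associated \cite{BJ12,BBL09}: increasing functions of disjoint sets of them have nonpositive covariance. The matrix $\bv S$ has a row $\bv e_i^T/\sqrt{\tilde p_i}$ for each sampled $i$.

\section{Our Methods}

The method has two stages. Algorithm \ref{alg:cells} builds the partition for $r=2$. It works with the higher degree spaces $V^q$ and $V^{q+1}$, rescales them until they are compatible, and groups rows that are nearly parallel in both. It needs only the matrix $\bv A$, not the points $\bv t_i$.

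\begin{algorithm}[h]
\caption{Cell Construction}\label{alg:cells}
\begin{algorithmic}[1]
\Require Matrix $\bv A$ with column span $V$, growth dimension bound $q$, accuracy $\alpha$.
\State Compute basis matrices for $V^q$ and $V^{q+1}$, with rows $\bv g_i$ and $\bv h_i$.
\State Set $K=(1+1/q)^q$, $\delta=\alpha/(8K)$, and $\bv T=\bv I/\max_i\|\bv g_i\|_2$.
\Loop
\State Set $\bv u_i=\bv{Tg}_i/\|\bv{Tg}_i\|_2$.
\State Orthonormalize the columns of the matrix with rows $\bv h_i/\|\bv{Tg}_i\|_2$.
\State Write the resulting rows as $\sqrt{\lambda_i}\,\bv w_i$ with $\|\bv w_i\|_2=1$.
\State \textbf{if} $\sum_i\lambda_i\bv u_i\bv u_i^T\preceq2K\bv I$ \textbf{then} leave the loop.
\State Let $\bv y$ be a top unit eigenvector of this sum. Set $\bv T\gets(\bv I-(1-2^{-1/2})\bv{yy}^T)\bv T$.
\EndLoop
\State Greedily pick a maximal set of centers whose vectors $\bv u_i\otimes\bv w_i$ have pairwise angles $\ge\delta$.
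\State \Return the weights $\lambda_i$ and the cells formed by assigning each row to a nearest center.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:design} turns the partition into a pivotal design. Within a cell, the marginals are proportional to $\lambda_i$ up to truncation at $1$. They are scaled to dominate the leverage score marginals and to have an integer sum. The tree inside each cell is arbitrary, so the spatial trees of \cite{SCMW24} can be used there.

\begin{algorithm}[h]
\caption{Marginals and Tree}\label{alg:design}
\begin{algorithmic}[1]
\Require Matrix $\bv A$, growth dimension bound $q$, accuracy $\epsilon$.
\State Run Algorithm \ref{alg:cells} with $\alpha=0.1$. Set $\kappa=3.2/\epsilon$.
\For{each cell $C_j$}
\State Find the least $\beta_j\ge\kappa\max_{i\in C_j}\tau_i/\lambda_i$ for which $\sum_{i\in C_j}\min(1,\beta_j\lambda_i)$ is an integer.
\State Set $\tilde p_i=\min(1,\beta_j\lambda_i)$ for $i\in C_j$.
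\EndFor
\State \Return $\tilde p_1,\dots,\tilde p_n$ and any binary tree in which each cell is the leaf set of a subtree.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We outline the arguments here and give full proofs in the appendices. The following condition is our algebraic substitute for low-dimensional spatial structure.

\begin{definition}[Growth dimension]\label{def:growth}
Let $q\ge1$ be an integer. A subspace $W\subseteq\R^n$, or a matrix with column span $W$, has \emph{growth dimension at most $q$} if for every $Y\subseteq[n]$ the sequence $\dim(W^m|_Y)/m^q$, $m=1,2,\dots$, is nonincreasing.
\end{definition}

The condition is preserved by rescaling rows, by passing from $W$ to $W^l$, and by forming block diagonal matrices. It therefore also covers discontinuous piecewise polynomials and rational functions with a fixed denominator. Polynomials on spheres and tori are polynomial matrices to begin with.

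To see the idea behind Theorem \ref{thm:partition}, take $r=2$ and $\bv f\in V$, and put $\tilde f_i=f_i/\sqrt{\lambda_i}$. The proof has three ingredients.
\begin{enumerate}
\item \textbf{Localization.} Multiplying $\bv f$ by the bump $i\mapsto\ip{\bv u_l}{\bv u_i}$, which equals $1$ at row $l$, gives a vector in the rescaled space $V^{q+1}$. If rows $i$ and $l$ share a cell, it follows that
\[
\big||\tilde f_i|-|\tilde f_l|\big|^2\le16\delta^2\sum_{m}\lambda_m\ip{\bv u_l}{\bv u_m}^2\tilde f_m^2 .
\]
This replaces Bernstein's inequality.
\item \textbf{Rescaling.} The condition $\sum_l\lambda_l\bv u_l\bv u_l^T\preceq2K\bv I$ says that the bumps have bounded overlap. The right side above, summed with weights $\lambda_l$, is then $O(\delta^2)\|\bv f\|_2^2$. The condition can be met because on every set of rows, the rank of $V^{q+1}$ is at most $K$ times that of $V^q$.
\item \textbf{Packing.} A space of growth dimension at most $q$ has only $O_q(\delta^{-q})$ rows per dimension that are pairwise $\delta$ apart in angle. This bounds the number of cells, and follows from a second use of the rescaling lemma.
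\end{enumerate}
For Theorem \ref{thm:pivotal}, pivotal sampling gives each cell exactly its share of the sample. The subspace embedding therefore holds with certainty, and the noise is handled by a variance computation as in \cite{SCMW24}.

\subsection{Lower Bounds}

Theorem \ref{thm:lower} rests on two facts. First, \emph{every} matrix occurs as a block of a limit of bivariate polynomial matrices. The remaining block is a large identity matrix, which absorbs almost all of the leverage. So exact leverage score marginals gain nothing from polynomial structure. Second, conditioning on some of its coins turns pivotal sampling into independent sampling from disjoint cells. For a suitable block, the Frankl--R\"odl theorem supplies a hyperplane that meets all the relevant cells. Among many copies of the block, the sample in some copy then lies inside such a hyperplane.

The number of cells in our partition is also close to optimal.

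\begin{proposition}\label{prop:tight}
For each $q$ there is a probability measure on $\R^q$ such that, for $r=2$, $p\ge q$ and $\alpha\le c/q$, any cells and densities satisfying the inequality of Corollary \ref{cor:measure} have $N\ge(cq/\alpha)^qd$.
\end{proposition}

\section{Conclusion and Future Work}

For polynomial regression in a fixed number of variables, the stability of a grid and the noise tolerance of random sampling can be had together under any distribution. Exact leverage score marginals do not suffice for pivotal sampling, but the leverage scores of a rescaled higher degree space lead to marginals that do.

Our results are theoretical. The constants are large, and we have not tested the algorithms experimentally. Proposition \ref{prop:tight} shows that exponential dependence on $q$ is needed for a guarantee that covers every choice of points. We do not know whether it is needed for regression alone when the marginals can be chosen freely. Theorem \ref{thm:lower} also leaves open the case $q=1$ and the case of random trees.

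\appendix

\section{Growth, Rescaling and Packing}

\begin{lemma}\label{lem:growth}
A polynomial matrix in $q$ variables has growth dimension at most $q$.
\end{lemma}
\begin{proof}
The case $p=0$ is trivial. Fix $Y$, and let $H(t)$ be the dimension of the polynomials of degree at most $t$ restricted to the points indexed by $Y$. Then $\dim(V^m|_Y)=H(mp)$.

Fix a graded monomial order. Call a monomial \emph{standard} if its restriction to these points is not a combination of earlier monomials. Then $H(t)$ counts the standard monomials of degree at most $t$, and every divisor of a standard monomial is standard.

Using one extra variable, identify monomials of degree at most $t$ with monomials of degree exactly $t$ in $q+1$ variables. Take a uniformly random monomial of degree $t+1$ and delete one of its $t+1$ factors uniformly at random. The result has exponent vector $(a_0,\dots,a_q)$ with probability proportional to $\sum_i(a_i+1)=t+q+1$, so it is uniform. It is standard whenever the original monomial is. Hence $H(t)/\binom{t+q}{q}$ is nonincreasing. So is $\binom{t+q}{q}/t^q$, and therefore so is $H(t)/t^q$.
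\end{proof}

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $\bv g_1,\dots,\bv g_n$ be nonzero vectors spanning $\R^D$. Let $\bv h_1,\dots,\bv h_n$ be vectors with $\rank(\bv h_i)_{i\in Y}\le K\rank(\bv g_i)_{i\in Y}$ for all $Y\subseteq[n]$, where $K\ge1$. Suppose that $\Psi:\R^n_{\ge0}\to\R$, $\lambda:\R^n_{\ge0}\to\R^n_{\ge0}$ and a number $c_0$ satisfy, for all $\bv s,\bv s'\ge0$,
\begin{align}\label{eq:psi}
\Psi(\bv s')\ge\Psi(\bv s)+\sum_i\lambda_i(\bv s)(s_i'-s_i),\qquad\Psi(\bv s)\le c_0+\max_J\sum_{i\in J}s_i,
\end{align}
where $J$ ranges over the sets for which $(\bv h_i)_{i\in J}$ is linearly independent. Then there is an invertible $\bv T$ such that $s_i=-\log\|\bv{Tg}_i\|_2^2\ge0$ and the unit vectors $\bv u_i=e^{s_i/2}\,\bv{Tg}_i$ satisfy
\[
\sum_i\lambda_i(\bv s)\,\bv u_i\bv u_i^T\preceq2K\bv I .
\]
\end{lemma}
\begin{proof}
Start from $\bv T_0=\bv I/\max_i\|\bv g_i\|_2$, whose vector $\bv s^0$ is nonnegative. While the conclusion fails, pick a unit vector $\bv y$ with $\sum_i\lambda_i(\bv s)\ip{\bv y}{\bv u_i}^2>2K$, and replace $\bv T$ by $(\bv I-(1-2^{-1/2})\bv{yy}^T)\bv T$. This halves $\det(\bv T)^2$ and multiplies $\|\bv{Tg}_i\|_2^2$ by $1-\frac12\ip{\bv y}{\bv u_i}^2$. So $s_i$ grows by at least $\frac12\ip{\bv y}{\bv u_i}^2$, and by \eqref{eq:psi}, $\Psi$ grows by more than $K$.

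We now bound $\Psi$ after $m$ updates. Choose a basis $(\bv g_i)_{i\in I}$ greedily, in order of decreasing $s_i$. For every $t$, the set $Y_t=\{i:s_i>t\}$ then has $|I\cap Y_t|=\rank(\bv g_i)_{i\in Y_t}$. Thus $|J\cap Y_t|\le K|I\cap Y_t|$ for every $J$ in \eqref{eq:psi}. Integrating over $t\ge0$ gives $\sum_{J}s_i\le K\sum_Is_i$. By Hadamard's inequality,
\[
\sum_{i\in I}s_i\le-\log\big(\det(\bv T)^2\det(\bv g_I)^2\big)\le m\log2+c_1,\qquad c_1:=\max_{\text{bases }I'}-\log\big(\det(\bv T_0)^2\det(\bv g_{I'})^2\big).
\]
Hence
\begin{align}\label{eq:steps}
\Psi(\bv s^0)+mK\le c_0+K(m\log2+c_1).
\end{align}
Since $\log2<1$, the process stops.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Let $W\subseteq\R^n$ have growth dimension at most $q$. Let $\bv v_1,\dots,\bv v_n$ be unit vectors that form the rows of a matrix whose columns lie in $W$. For $0<\delta\le1$, any subfamily with pairwise angles at least $\delta$ has at most $(30q/\delta)^q\dim W$ members.
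\end{lemma}
\begin{proof}
Put $\theta=\delta/2$ and $m=\lceil4q/\theta\rceil\le10q/\delta$. Let $\bv g_i$ and $\bv h_i$ be the rows of basis matrices for $W^m$ and $W^{3m}$. They are nonzero, and the rank condition of Lemma \ref{lem:rescale} holds with $K=3^q$. Define
\[
\Psi(\bv s)=\max_J\Big(\log|\det\bv h_J|+\sum_{j\in J}s_j\Big),
\]
where $J$ ranges over the bases among the $\bv h_i$, and let $\lambda(\bv s)$ be the indicator of a maximizing $J$. Then \eqref{eq:psi} holds. The lemma gives $\bv s$, unit vectors $\bv u_i$, and a maximizing $J$ with
\begin{align}\label{eq:Jbound}
\sum_{j\in J}\bv u_j\bv u_j^T\preceq2\cdot3^q\,\bv I,\qquad|J|=\dim W^{3m}\le(30q/\delta)^q\dim W.
\end{align}
In the matrix with rows $e^{s_i}\bv h_i$, the rows in $J$ have the largest absolute determinant. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. So every vector $\bv z$ in the column span of this matrix satisfies $|z_i|\le\sum_{j\in J}|z_j|$ for all $i$.

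Fix $i$, let $T_m$ be the Chebyshev polynomial of degree $m$, and set
\[
z_l=T_m\Big(\frac{\ip{\bv v_i}{\bv v_l}}{\cos\theta}\Big)\ip{\bv u_i}{\bv u_l}^2,\qquad l\in[n].
\]
The all-ones vector $(\|\bv v_l\|_2^2)_l$ lies in $W^2$, and $T_m$ contains only powers with the parity of $m$. So the first factor lies in $W^m$. The second is $e^{s_l}$ times the $l$-th entry of a vector in $W^{2m}$. Thus $\bv z$ lies in the column span above. Moreover,
\[
z_i=T_m(\sec\theta)\ge\tfrac12(\sec\theta+\tan\theta)^m\ge\tfrac12(1+\theta)^m\ge\tfrac12\,2^{\theta m}\ge\tfrac12\,16^q>2\cdot3^q.
\]
If $\angle(\bv v_i,\bv v_j)\ge\theta$ for all $j\in J$, then $|z_j|\le\ip{\bv u_i}{\bv u_j}^2$ on $J$, and \eqref{eq:Jbound} gives $z_i\le2\cdot3^q$, a contradiction. So every $\bv v_i$ is at angle less than $\delta/2$ from some $\bv v_j$ with $j\in J$. Two members of the separated family cannot share the same $j$.
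\end{proof}

\section{Proof of Theorem \ref{thm:partition}}

Let $\sigma=1$ if $r\ge2$ and $\sigma=2$ if $r<2$. Let $\bv g_i$ and $\bv h_i$ be the rows of basis matrices for $V^q$ and $V^{\sigma q+1}$. They are nonzero and satisfy the rank condition of Lemma \ref{lem:rescale} with $K=(\sigma+1/q)^q$. Note that $K<3$ for $\sigma=1$ and $K<2^{q+1}$ for $\sigma=2$.

\medskip\noindent\textbf{The weights.} Define
\[
\Psi(\bv s)=\frac1\sigma\min_{\bv M\succ0}\Big[\frac2r\sum_i\big(e^{\sigma s_i}\bv h_i^T\bv{Mh}_i\big)^{r/2}-\log\det\bv M\Big].
\]
The sum is at least a positive multiple of $\|\bv M\|_2^{r/2}$. So the bracket tends to infinity when $\bv M$ becomes large or singular, and the minimum is attained. For a minimizer $\bv M$, put
\[
\lambda_i=\lambda_i(\bv s)=\big(e^{\sigma s_i}\bv h_i^T\bv{Mh}_i\big)^{r/2},\qquad\bv w_i=\bv M^{1/2}\bv h_i/\|\bv M^{1/2}\bv h_i\|_2.
\]
The first order condition and these definitions give
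\begin{align}\label{eq:lewis}
\sum_i\lambda_i\bv w_i\bv w_i^T=\bv I,\qquad\lambda_i^{1/r}\bv w_i=e^{\sigma s_i/2}\bv M^{1/2}\bv h_i.
\end{align}

We check \eqref{eq:psi}. Evaluate the bracket at $\bv s'$ and $\bv M^{1/2}\bv N\bv M^{1/2}$, for any $\bv N\succ0$. By $t\ge1+\log t$, its value is at least
\[
\sigma\Psi(\bv s)+\sigma\sum_i\lambda_i(s_i'-s_i)+\sum_i\lambda_i\log(\bv w_i^T\bv{Nw}_i)-\log\det\bv N.
\]
By concavity, $\log(\bv w_i^T\bv{Nw}_i)\ge\bv w_i^T(\log\bv N)\bv w_i$. By \eqref{eq:lewis}, the last two terms therefore have a nonnegative sum, which proves the first inequality. For the second, use the matrix $(\sum_ie^{\sigma s_i}\bv h_i\bv h_i^T)^{-1}$ in the bracket. Every summand is then at most $1$, so the Cauchy--Binet formula gives
\[
\sigma\Psi(\bv s)\le\frac{2n}r+\log\sum_J\det(\bv h_J)^2\exp\Big(\sigma\sum_{i\in J}s_i\Big),
\]
which has the required form.

Fix $\bv T$, $\bv s$ and $\bv u_i$ as given by Lemma \ref{lem:rescale}, with the corresponding $\lambda_i$ and $\bv w_i$. Then
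\begin{align}\label{eq:overlap}
\sum_i\lambda_i\ip{\bv u_l}{\bv u_i}^2\le2K\qquad\text{for every }l\in[n].
\end{align}

\noindent\textbf{The cells.} Let $\delta=\alpha/(8K)$ and $\bv v_i=\bv u_i\otimes\bv w_i$. The matrix with rows $\bv v_i$ has its columns in a row rescaling of $V^{(\sigma+1)q+1}$. That space has growth dimension at most $q$ and dimension at most $(4q)^qd$. Choose a maximal set of centers with pairwise angles at least $\delta$, and assign each row to a nearest center. By Lemma \ref{lem:pack},
\[
N\le(120q^2/\delta)^qd=(960Kq^2/\alpha)^qd,
\]
as claimed. Since $\ip{\bv v_i}{\bv v_l}=\ip{\bv u_i}{\bv u_l}\ip{\bv w_i}{\bv w_l}$, any two rows $i,l$ in the same cell satisfy
\begin{align}\label{eq:close}
\angle(\bv u_i,\bv u_l)\le2\delta,\qquad\angle(\bv w_i,\bv w_l)\le2\delta.
\end{align}

\noindent\textbf{Localization.} Let $\bv f=\bv{Ax}$ and $\tilde f_i=f_i/\lambda_i^{1/r}$. For each $l$, the vector $(f_i\ip{\bv u_l}{\bv{Tg}_i}^\sigma)_i$ lies in $V^{\sigma q+1}$. By the second identity in \eqref{eq:lewis}, there is thus a vector $\bv y_l$ with
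\begin{align}\label{eq:local}
\tilde f_i\,\ip{\bv u_l}{\bv u_i}^\sigma=\ip{\bv y_l}{\bv w_i}\qquad\text{for all }i.
\end{align}
Let $i$ and $l$ share a cell, and put $a=|\ip{\bv u_l}{\bv u_i}|^\sigma\ge1-4\delta^2$. By \eqref{eq:close}, $\bv w_i$ is within distance $2\delta$ of $\bv w_l$ or $-\bv w_l$. Comparing \eqref{eq:local} at $i$ and at $l$ gives $\big|a|\tilde f_i|-|\tilde f_l|\big|\le2\delta\|\bv y_l\|_2$. Also $(1-a)|\tilde f_i|\le\frac{1-a}a\|\bv y_l\|_2\le2\delta\|\bv y_l\|_2$, because $\delta\le1/8$. Hence
\begin{align}\label{eq:osc}
\big||\tilde f_i|-|\tilde f_l|\big|\le4\delta\|\bv y_l\|_2.
\end{align}

Next we bound $\|\bv y_l\|_2$, using $\|\bv y_l\|_2^2=\sum_i\lambda_i\ip{\bv y_l}{\bv w_i}^2$. If $r\ge2$, then \eqref{eq:local}, H\"older's inequality and \eqref{eq:overlap} give
\[
\|\bv y_l\|_2^r=\Big(\sum_i\lambda_i\ip{\bv u_l}{\bv u_i}^2\tilde f_i^2\Big)^{r/2}\le(2K)^{r/2-1}\sum_i\ip{\bv u_l}{\bv u_i}^2|f_i|^r.
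\]
If $r<2$, then $\|\bv y_l\|_2^2\le\|\bv y_l\|_2^{2-r}\sum_i\lambda_i|\ip{\bv y_l}{\bv w_i}|^r$. Since $\sigma r\ge2$, this gives
\[
\|\bv y_l\|_2^r\le\sum_i\ip{\bv u_l}{\bv u_i}^2|f_i|^r.
\]
In either case, multiply by $\lambda_l$, sum over $l$, and use \eqref{eq:overlap} to get
\begin{align}\label{eq:sumy}
\Big(\sum_l\lambda_l\|\bv y_l\|_2^r\Big)^{1/r}\le2K\|\bv f\|_r.
\end{align}

\noindent\textbf{Combining the bounds.} Given $i_1,\dots,i_N$, let $i(l)$ be the chosen row in the cell of $l$. The middle term of \eqref{eq:partition} is $(\sum_l\lambda_l|\tilde f_{i(l)}|^r)^{1/r}$, and $\|\bv f\|_r=(\sum_l\lambda_l|\tilde f_l|^r)^{1/r}$. By Minkowski's inequality, \eqref{eq:osc} and \eqref{eq:sumy}, these differ by at most $8K\delta\|\bv f\|_r=\alpha\|\bv f\|_r$. \qed

\subsection{Proof of Corollary \ref{cor:measure}}

A polynomial that vanishes $\mu$-almost everywhere vanishes on the support of $\mu$, so we work on the support. Let $\bv a(\bv t)\in\R^d$ list the values of a basis. It is never zero, because the space contains the constants. Put $\hat{\bv a}=\bv a/\|\bv a\|_2$.

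Split the support into finitely many Borel sets $E_i$ on which $\hat{\bv a}$ varies by at most $\eta$, and discard those of measure zero. Pick $\bv t_i'\in E_i$, let $m_i=\int_{E_i}\|\bv a\|_2^r\,d\mu$, and let $\bv A$ have rows $\bv a_i=m_i^{1/r}\hat{\bv a}(\bv t_i')$. In what follows, $O(\cdot)$ hides constants that depend on $\mu$, $r$ and the basis, but not on $\eta$. For $f=\ip{\bv x}{\bv a(\cdot)}$, Minkowski's inequality gives $\|\bv{Ax}\|_r=\|f\|_{L_r(\mu)}+O(\eta)\|\bv x\|_2$. For small $\eta$, $\bv A$ is thus a polynomial matrix of rank $d$.

Apply Theorem \ref{thm:partition} with accuracy $\alpha/2$. Replace each cell $C_j$ by $\bigcup_{i\in C_j}E_i$, and on $E_i$ set
\[
\rho_j(\bv t)=\frac{\lambda_i}{\lambda(C_j)}\cdot\frac{\|\bv a(\bv t)\|_2^r}{m_i}.
\]
This is a probability density. If $\bv t_j\in E_{i_j}$, then $|f(\bv t_j)|^r/\rho_j(\bv t_j)=\frac{\lambda(C_j)}{\lambda_{i_j}}m_{i_j}|\ip{\bv x}{\hat{\bv a}(\bv t_j)}|^r$. So the middle term in the corollary differs from that in \eqref{eq:partition} by at most
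\[
\eta\|\bv x\|_2\Big(\sum_j\frac{\lambda(C_j)}{\lambda_{i_j}}\|\bv a_{i_j}\|_2^r\Big)^{1/r}\le2\eta\|\bv x\|_2\sum_{l=1}^d\|\bv{Ae}_l\|_r=O(\eta)\|\bv x\|_2.
\]
Here we used $\|\cdot\|_2\le\|\cdot\|_1$, Minkowski's inequality, and \eqref{eq:partition} for each column. Since $\|\bv x\|_2=O(\|f\|_{L_r(\mu)})$, a small enough $\eta$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:lr}}

Take $\alpha=1/3$ and draw $i_j\in C_j$ with probability $\lambda_{i_j}/\lambda(C_j)$. Let $\bv S$ have rows $(\lambda(C_j)/\lambda_{i_j})^{1/r}\bv e_{i_j}^T$, and let $\tilde{\bv x}$ minimize $\|\bv{SAx}-\bv{Sb}\|_r$. Let $\bv z=\bv b-\bv{Ax}^*$ be an optimal $\ell_r$ residual. Then $\|\bv{SA}(\tilde{\bv x}-\bv x^*)\|_r\le2\|\bv{Sz}\|_r$, so \eqref{eq:partition} gives $\|\bv A\tilde{\bv x}-\bv b\|_r\le\|\bv z\|_r+3\|\bv{Sz}\|_r$. Since $\E\|\bv{Sz}\|_r^r=\|\bv z\|_r^r$, the claim follows from Minkowski's inequality. \qed

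\section{Proof of Theorem \ref{thm:pivotal}}

For $r=2$, the minimizer in the definition of $\Psi$ is $\bv M=(\sum_ie^{s_i}\bv h_i\bv h_i^T)^{-1}$. So Algorithm \ref{alg:cells} is exactly the construction of the previous appendix. We analyze Algorithm \ref{alg:design}. Let $\bv Q\in\R^{n\times d}$ have orthonormal columns spanning $V$, so that its $i$-th row has squared norm $\tau_i$.

\medskip\noindent\textbf{Number of samples.} The function $\beta\mapsto\sum_{i\in C_j}\min(1,\beta\lambda_i)$ is continuous and nondecreasing, and it eventually equals $|C_j|$. So $\beta_j$ exists, $\tilde p_i\ge\min(1,\kappa\tau_i)$, and
\[
k\le N+\kappa\sum_j\lambda(C_j)\max_{i\in C_j}\frac{\tau_i}{\lambda_i}.
\]
Choose each $i_j$ to attain the maximum. Apply \eqref{eq:partition} to each column of $\bv Q$, square, and add. This bounds the last sum by $1.21d$, so $k\le4d/\epsilon+(Cq^2)^qd$.

\medskip\noindent\textbf{Subspace embedding.} Each cell is a subtree whose marginals have an integer sum, and rows with $\tilde p_i=1$ are always sampled. Hence exactly $\beta_j\lambda(C_j')$ rows are sampled from $C_j'=\{i\in C_j:\tilde p_i<1\}$. Each of these has $\lambda_i/\tilde p_i=1/\beta_j$. In every outcome we therefore have
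\[
\sum_{i\in C_j}\xi_i\frac{\lambda_i}{\tilde p_i}=\lambda(C_j).
\]
For $\bv f=\bv{Ax}$, the contribution $\sum_{i\in C_j}\xi_if_i^2/\tilde p_i$ thus lies between the minimum and the maximum of $\lambda(C_j)f_i^2/\lambda_i$ over $C_j$. Applying \eqref{eq:partition} to the minimizing rows and to the maximizing rows proves part 1.

\medskip\noindent\textbf{Regression error.} Let $\bv z=\bv b-\bv{Ax}^*$, so $\bv Q^T\bv z=0$. By the normal equations and part 1,
\[
\|\bv A\tilde{\bv x}-\bv b\|_2^2-\|\bv z\|_2^2=\|(\bv Q^T\bv S^T\bv{SQ})^{-1}\bv Q^T\bv S^T\bv{Sz}\|_2^2\le0.9^{-4}\|\bv Q^T\bv S^T\bv{Sz}\|_2^2.
\]
The covariance matrix of $(\xi_i)$ has nonpositive off-diagonal entries. Its row sums are zero, since the sample size is fixed. By diagonal dominance it is at most $2\diag(\tilde p_i(1-\tilde p_i))$ in the semidefinite order. As $\bv Q^T\bv S^T\bv{Sz}$ has mean zero,
\[
\E\|\bv Q^T\bv S^T\bv{Sz}\|_2^2\le2\sum_i(1-\tilde p_i)\frac{\tau_iz_i^2}{\tilde p_i}\le\frac2\kappa\|\bv z\|_2^2.
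\]
Part 2 follows because $2/(0.9^4\kappa)<\epsilon$.

\medskip\noindent\textbf{Running time.} Scale $\bv A$ to have integer entries. A basis of $V^{m+1}$ is obtained by multiplying a basis of $V^m$ entrywise by the columns of $\bv A$ and keeping a maximal independent subset. All these bases have at most $n$ columns and integer entries. For $r=2$, $\Psi(\bv s)$ equals $\log\det\sum_ie^{s_i}\bv h_i\bv h_i^T$ plus a constant, so we may take $c_0=\Psi(\bv 0)\le\Psi(\bv s^0)$. Nonzero integer determinants have absolute value at least $1$, so $c_1\le2n\log\max_i\|\bv g_i\|_2$. By \eqref{eq:steps}, there are at most $c_1/(1-\log2)$ updates. This is polynomial in $q$ and the input length, as are the remaining steps. \qed

\section{Proof of Theorem \ref{thm:lower}}

We first show that bivariate polynomials can imitate any matrix.

\begin{lemma}\label{lem:universal}
Let $\bv B\in\R^{n\times D}$ have $\nu$ nonzero entries and no zero row or column, and put $d=\nu(\nu+1)/2$. Then $\diag(\bv B,\bv I_{d-D})$ is a limit of matrices with entries $\omega_if_j(\bv t_i)$, where $\omega_i\ne0$, $\bv t_i\in\R^2$, and $f_1,\dots,f_d$ is a basis for the polynomials of degree at most $\nu-1$.
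\end{lemma}
\begin{proof}
The set of such limits is closed. It is also invariant under nonzero row scalings and invertible column operations. So we may take limits in stages.

Choose distinct points $\bv t_1,\dots,\bv t_n\in\R^2$. For each position $a=(i,j)$ with $B_a\ne0$, choose a generic affine function $L_a^0$ vanishing at $\bv t_i$. No two of the zero lines are parallel, each contains only one of the $\bv t_i$, and no three meet elsewhere. Put $L_a=L_a^0+\eta/B_a$. For generic gradients and small $\eta>0$, no three of the lines $L_a=0$ are concurrent. Let $\bv z_{ab}$ be their pairwise intersections, and define
\[
F_a=\prod_{b\ne a}L_b,\qquad F_{ab}=\prod_{b'\ne a,b}L_{b'}.
\]
Each $F_a$ vanishes at all the intersections, and $F_{ab}$ vanishes at all of them except $\bv z_{ab}$. The $F_a$ are independent, as one sees by restricting to each line. So these $\nu+\binom\nu2=d$ polynomials form a basis.

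We use three kinds of rows. At a point $\bv t$ on none of the lines, we use the weight $\eta/\prod_bL_b(\bv t)$, so that the entry in column $F_a$ is $\eta/L_a(\bv t)$.
\begin{enumerate}
\item \emph{The points $\bv z_{ab}$.} Let their weights tend to infinity, and rescale each column $F_{ab}$ so that its entry at $\bv z_{ab}$ is $1$. This splits off an identity block of size $\binom\nu2$ and leaves the columns $F_a$, whose coefficients we call $x_a$.
\item \emph{The points $\bv t_i$.} As $\eta\to0$, row $i$ tends to the linear form $\sum_jB_{ij}x_{(i,j)}$.
\item \emph{Copying points.} For each pair $a,b$ of consecutive nonzero positions in a column of $\bv B$, take the point where $L_a=\eta$ and $L_b=-\eta$. All other $L_{b'}$ stay bounded away from zero there, so the row tends to $x_a-x_b$.
\end{enumerate}
There are $\nu-D$ rows of the third kind. Multiply them by a large number $\Omega$. Use as new variables the first $x_a$ from each column of $\bv B$, together with the differences $\Omega(x_a-x_b)$. As $\Omega\to\infty$, the rows of the second and third kinds tend to $\diag(\bv B,\bv I_{\nu-D})$.
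\end{proof}

We use the following case of the Frankl--R\"odl theorem \cite[Theorem 1.4]{FR87}. There is a constant $\gamma\in(0,1)$ such that if $4\mid m$ and $F,G\subseteq\{0,1\}^m$ satisfy $\ip{\bv x}{\bv y}\ne m/4$ for all $\bv x\in F$ and $\bv y\in G$, then $|F||G|\le2^{(2-2\gamma)m}$. From now on, $m$ is a large multiple of $4$, $n_0=2^m$, and $k_0=2^{\gamma m}/8$.

\begin{lemma}\label{lem:miss}
Run pivotal sampling on any tree with any marginals. Let $R$ be a set of leaves identified with $\{0,1\}^m$, each with marginal at most $k_0/n_0$. There is a $\bv y\in\{0,1\}^m$ such that, with probability at least $e^{-Cmk_0}$, every sampled $\bv x\in R$ satisfies $\ip{\bv x}{\bv y}=m/4$.
\end{lemma}
\begin{proof}
\textbf{Conditioning.} The masses are deterministic, so we may give the internal nodes independent coins. Fix the coins of the selecting nodes, and let $\pi_v$ be the conditional law of the index at node $v$. The $k$ sampled indices now depend on disjoint sets of merging coins, so they are independent. Call their laws $\nu_1,\dots,\nu_k$. Each is $\pi_v$ for the selected child $v$ of a selecting node, or for the root.

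At a merging node, $\phi_P\pi_P=\phi_v\pi_v+\phi_{v'}\pi_{v'}$. At a selecting node that promotes $v$, we have $\pi_P=\pi_v$ and $\phi_P\le\phi_v$. By induction, $\phi_v\pi_v(i)\le\tilde p_i$ for all $v$ and $i$. Define the \emph{loss} of the selection at $P$ by
\[
\Delta_P=\phi_v\pi_v(R)+\phi_{v'}\pi_{v'}(R)-\phi_P\pi_P(R)\ge0,
\]
and give the final selection at the root the loss $\pi_{\mathrm{root}}(R)$. The losses telescope to $\sum_{i\in R}\tilde p_i\le k_0$. Selecting the index of a node $v$ incurs loss at least $\phi_v\pi_v(R)$.

\textbf{A change of measure.} Call a child $v$ of a selecting node \emph{dangerous} if $\phi_v\le1/2$ and $\pi_v(R)>1/2$. This depends only on coins in the subtree of $v$, and the sibling of a dangerous child has mass above $1/2$. Let $\Pr'$ be the law obtained by tossing the selecting coins from the bottom up, except that a dangerous child is always promoted.

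When a dangerous child $v$ is promoted, $\Delta_P\ge(\phi_v-\phi_P)/2$. The true probability of the excluded outcome is thus $(\phi_v-\phi_P)/(1-\phi_P)\le\min(1/2,4\Delta_P)$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, every setting of the selecting coins has true probability at least $4^{-4k_0}$ times its probability under $\Pr'$.

Where a coin is really tossed, $v$ is selected with a probability $\omega$ that satisfies $\omega+(1-\omega)\phi_P=\phi_v$, and likewise for $v'$. So there $\nu_j(R)$ and $\Delta_P$ have the same conditional expectation. At a forced selection, and at the root, $\nu_j(R)$ is at most twice the loss. Hence
\begin{align}\label{eq:redmass}
\E'\sum_j\nu_j(R)\le2k_0.
\end{align}

\textbf{Choosing the hyperplane.} Fix an outcome of $\Pr'$, and call $j$ \emph{heavy} if $\nu_j(R)>1/2$. A heavy law comes from a node of mass above $1/2$. Its loss therefore exceeds $1/4$, so there are at most $4k_0$ heavy laws. For the same reason, $\nu_j(i)\le2k_0/n_0$ for $i\in R$. The set $F_j=\{i\in R:\nu_j(i)\ge1/(4n_0)\}$ has $\nu_j(F_j)>1/4$, so
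\[
|F_j|\ge n_0/(8k_0)=2^{(1-\gamma)m}.
\]
By the Frankl--R\"odl theorem, the hyperplane $\ip{\bv x}{\bv y}=m/4$ misses $F_j$ for at most a $2^{-\gamma m}=1/(8k_0)$ fraction of all $\bv y$. So for at least half of all $\bv y$ it meets every heavy $F_j$.

For such a $\bv y$, each heavy draw lands on the hyperplane with probability at least $1/(4n_0)$. Every other draw avoids $R$ with probability at least $4^{-\nu_j(R)}$. Now average over $\bv y$ and the selecting coins, using \eqref{eq:redmass} and Jensen's inequality. The event in the lemma has average probability at least
\[
4^{-4k_0}\cdot\tfrac12\cdot(4n_0)^{-4k_0}\cdot4^{-2k_0}\ge e^{-Cmk_0}.
\]
Some fixed $\bv y$ does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\bv B_0$ have rows $(1,2x_1-1,\dots,2x_m-1)$ for $\bv x\in\{0,1\}^m$. Its columns are orthogonal, and all its leverage scores equal $(m+1)/n_0$. Let $\bv B$ be block diagonal with $M=\lceil2e^{Cmk_0}\rceil$ copies of $\bv B_0$, where $C$ is the constant of Lemma \ref{lem:miss}. Apply Lemma \ref{lem:universal}. Here $\nu=Mn_0(m+1)$, so $\log d=\Theta(mk_0)$ and $\log\log d=\Theta(m)$.

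The limit matrix has full column rank, so the projections onto the column spans converge. We can therefore fix a bivariate polynomial matrix $\bv A$ of rank $d$ with two properties:
\begin{itemize}
\item the rows corresponding to $\bv B$ have leverage scores at most $2(m+1)/n_0$;
\item every vector $(\bv{Bx},\bv 0)$ of squared norm $M$ has squared distance less than $1/\Lambda$ from the column span of $\bv A$.
\end{itemize}
Replace each of the other rows by $n_0$ copies scaled by $n_0^{-1/2}$. Both properties persist, and now all leverage scores are at most $2(m+1)/n_0$. So all marginals $k\tau_i/d$ are at most $k_0/n_0\le1$, provided that
\[
k\le\frac{dk_0}{2(m+1)}=\Theta\Big(\frac{d\log d}{(\log\log d)^2}\Big).
\]

Fix such a $k$ and any tree. For each block $l$, take $\bv y_l$ from Lemma \ref{lem:miss}. Let $\bv f_l$ be the unit vector supported on that block and proportional there to $\bv x\mapsto\ip{\bv x}{\bv y_l}-m/4$. This function is nonzero and lies in the column span of $\bv B_0$. The events that the sample meets the support of $\bv f_l$ are increasing and depend on disjoint sets of rows. By negative association, they all occur with probability at most $(1-e^{-Cmk_0})^M\le e^{-2}$.

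Let $\bv b=\sum_l\zeta_l\bv f_l$ with independent uniform signs $\zeta_l$. Then $\|\bv{Ax}^*-\bv b\|_2^2<1/\Lambda$. Suppose that the sample misses the support of some $\bv f_l$, and take the first such $l$. Given the sample, the estimator is independent of $\zeta_l$. So with conditional probability at least $1/2$,
\[
\|\bv A\tilde{\bv x}-\bv b\|_2\ge|\ip{\bv A\tilde{\bv x}}{\bv f_l}-\zeta_l|\ge1.
\]
The failure probability is at least $(1-e^{-2})/2>1/3$ on average over the signs, and hence for some fixed $\bv b$.
\end{proof}

\section{Proof of Proposition \ref{prop:tight}}

Let $\mu$ be the law of $\bv t=(\cos\theta_1,\dots,\cos\theta_q)$, with the $\theta_a$ independent and uniform on $[\pi/3,2\pi/3]$. We may assume that the cells lie in its support. Write $\osc_j$ for the supremum minus the infimum over $C_j$, and $\|\cdot\|_\infty$ for the supremum over the support.

\medskip\noindent\textbf{Bounded polynomials vary little on the cells.} The assumed inequality gives $\sum_j\osc_j(f^2/\rho_j)\le4\alpha\|f\|_{L_2(\mu)}^2$ for every $f$ of degree at most $p$. Each cell has a point where $1/\rho_j\ge\mu(C_j)$. Comparing with that point shows that, for $\|f\|_\infty\le1$,
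\[
\mu(C_j)\osc_j(f^2)\le2\osc_j(f^2/\rho_j)+2\osc_j(1/\rho_j).
\]
Hence $\sum_j\mu(C_j)\osc_j(f^2)\le16\alpha$. Applying this to $(2+f)/3$ gives $\sum_j\mu(C_j)\osc_j(f)\le72\alpha$. Draw $\bv t\sim\mu$, and then draw $\bv t'$ from $\mu$ conditioned on the cell of $\bv t$. We have shown that $\E|f(\bv t)-f(\bv t')|\le72\alpha\|f\|_\infty$ for every $f$ of degree at most $p$.

\medskip\noindent\textbf{The cells are small.} For $1\le l\le p$, we have $\cos l\theta_a=T_l(t_a)$ and $\sin l\theta_a=\sqrt{1-t_a^2}\,U_{l-1}(t_a)$, where $T_l$ and $U_{l-1}$ are Chebyshev polynomials. On $[-1/2,1/2]$, these polynomials are bounded by $2$ and the square root is $1$-Lipschitz. Applying the previous bound to $T_l(t_a)$, $U_{l-1}(t_a)$ and $t_a$ gives $\E|e^{\mathrm il\theta_a}-e^{\mathrm il\theta_a'}|=O(\alpha)$.

For $|\Delta|\le\pi/3$ we have $\frac1p\sum_{l=1}^p|e^{\mathrm il\Delta}-1|\ge c\min(1,p|\Delta|)$. Hence $\E\sum_a\min(1,p|\theta_a-\theta_a'|)=O(q\alpha)$. If $q\alpha$ is below a small constant, Markov's inequality shows that $\|\theta-\theta'\|_1\le Cq\alpha/p$ with probability at least $1/2$.

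An $\ell_1$ ball of this radius in the angles has measure at most $v=(2Cq\alpha/p)^q/q!\le(2eC\alpha/p)^q$. The same probability is therefore at most $\sum_j\mu(C_j)\cdot v/\mu(C_j)=Nv$, so $N\ge1/(2v)$. Since $d=\binom{p+q}q\le(2ep/q)^q$ for $p\ge q$, the proposition follows. \qed

\end{document}
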